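# A Single-Potential Regret Analysis of Restrained Online Gradient Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of the regret bound of Hutchinson and Alizadeh for Restrained Online Gradient Descent (ROGD), an algorithm for online convex optimization under an unknown constraint that may never be violated. The original proof bounds the regret of an auxiliary sequence, shows by induction that the played actions track it, and then transfers the bound. We replace these three stages with one telescoping inequality for the played actions. It gives the same bound, with the same constants, for every step size, and it allows the worst-case term $G^2T$ to be replaced by the sum of the squared gradient norms. We then apply the same inequality to time-varying constraints. Finally, an example shows that the coefficient of $G^2\eta T$ in the bound cannot be lowered.**

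## I. Introduction

In online convex optimization (OCO) [1], a player commits to an action in each round before seeing that round's convex cost. In safe OCO, every action must also satisfy a constraint that the player is not told in advance. Hutchinson and Alizadeh [2] treated the case of a smooth and strongly convex constraint function whose value and gradient are revealed at the played actions. Their main theorem states that the algorithm ROGD, which only plays feasible actions, has regret at most $(\kappa-\frac12)G^2\eta T+\frac{D^2}{2\eta}$. Here $\kappa$ is the condition number of the constraint, $G$ bounds the cost gradients, $D$ bounds the diameter of the action set and $\eta$ is the step size.

ROGD keeps an optimistic action $\tilde x_t$, which may be infeasible, and a played action $x_t$, which follows it. The proof in [2] treats the two separately. After bounding the relative length of each move from below (Lemma 1 there), it proves a uniform bound on $\|x_t-\tilde x_t\|$ by induction (Lemma 2) and a gradient descent bound for $\tilde x_t$ (Lemma 3). It then splits the regret in two and estimates each part.

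We show that the tracking bound, the regret bound for $\tilde x_t$ and the splitting can all be dropped. The linearized regret of the *played* action in one round is exactly a signed sum of four squared distances. These are the same four distances that govern the change in a quadratic potential, and what remains after adding the two is settled by completing one square. The constants $G$ and $D$ are substituted only at the end.

### A. Related work

The closest work is [2], to which the setting, the algorithm and the theorem are due. We keep one observation from its analysis, that each move covers at least a $1/\kappa$ fraction of the way to the optimistic action, and we reprove it in (5) below. The extension to zero-order feedback in [3] uses the same three lemmas and the same splitting as [2]. We know of no other proof of the theorem.

A different algorithm, based on Polyak steps, has $\mathcal O(\sqrt T)$ regret with the same feedback [4], and its bound is expressed through the observed gradient norms in [5]. These results allow nonsmooth constraints, but they need a strictly feasible starting point to be safe in every round, and they do not apply to ROGD. In offline optimization, inner approximation of smooth constraints by balls is the basis of the moving balls method [6].

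Using the squared distance to the comparator as a potential goes back to [1], and [7] gives a general account of such proofs. The nearest precedent for our potential is the analysis of online Frank–Wolfe by Weibel, Gaillard, Koolen and Taylor [8]. They also replace an inductive tracking bound with a potential that contains the squared distance between a played and an auxiliary iterate. Our contribution is the potential for ROGD and the short calculation that recovers the exact constant. No result from these works is used in the proofs.

### B. Paper organization

Sections II and III recall the problem and the algorithm, and Section IV contains the proof. Section V treats time-varying constraints, Section VI gives the example and Section VII concludes.

### C. Notation

The Euclidean norm is $\|\cdot\|$, and $[T]=\{1,\dots,T\}$. The projection onto a nonempty closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$. It has the standard property that $\|\Pi_{\mathcal C}(y)-v\|\le\|y-v\|$ whenever $v\in\mathcal C$.

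## II. Problem setup

The player knows a closed convex *action set* $\mathcal X\subseteq\mathbb R^d$. An unknown differentiable convex function $g$ determines the *feasible set* $\mathcal Y=\{x\in\mathcal X: g(x)\le0\}$. In each round $t\in[T]$:

1) the player picks $x_t$, which is required to lie in $\mathcal Y$,
2) an adversary picks a differentiable convex cost $f_t:\mathcal X\to\mathbb R$,
3) the player pays $f_t(x_t)$ and learns $h_t:=\nabla f_t(x_t)$, $g(x_t)$ and $\nabla g(x_t)$.

With $x_*$ a minimizer of $\sum_t f_t$ over $\mathcal Y$, the *static regret* is

$$R_T^s:=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_*)\big).$$

The assumptions are those of [2].

*Assumption 1 (Bounded gradients):* Every cost satisfies $\|\nabla f_t\|\le G$ on $\mathcal X$.

*Assumption 2 (Bounded action set):* The diameter of $\mathcal X$ is at most $D$.

*Assumption 3 (Initial feasible point):* The origin belongs to $\mathcal Y$.

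*Assumption 4 (Smooth and strongly convex constraint):* There are constants $0<M<L$ such that, for $x,y\in\mathcal X$,

$$\frac M2\|y-x\|^2\le g(y)-g(x)-\nabla g(x)^\top(y-x)\le\frac L2\|y-x\|^2 .$$

We write $\kappa:=L/M>1$.

## III. Algorithm

The feedback in round $t$ determines two quadratic models of $g$,

$$q_t^K(x):=g(x_t)+\nabla g(x_t)^\top(x-x_t)+\frac K2\|x-x_t\|^2,\qquad K\in\{M,L\}.$$

These define the *optimistic set* and the *pessimistic set*,

$$\mathcal Y_t^o:=\{x\in\mathcal X:q_t^M(x)\le0\},\qquad \mathcal Y_t^p:=\{x\in\mathcal X:q_t^L(x)\le0\}.\tag{1}$$

Both are closed and convex, and Assumption 4 gives $\mathcal Y_t^p\subseteq\mathcal Y\subseteq\mathcal Y_t^o$.

> **Algorithm 1:** ROGD [2], with step size $\eta>0$
>
> Start from $x_1=\tilde x_1=\mathbf 0$. For $t=1,\dots,T$:
>
> 1. Play $x_t$ and form the sets (1).
> 2. $y_t=\tilde x_t-\eta h_t$ and $\tilde x_{t+1}=\Pi_{\mathcal Y_t^o}(y_t)$.
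> 3. $\gamma_t=\max\{\mu\in[0,1]:x_t+\mu(\tilde x_{t+1}-x_t)\in\mathcal Y_t^p\}$.
> 4. $x_{t+1}=x_t+\gamma_t(\tilde x_{t+1}-x_t)$.

If $x_t\in\mathcal Y$, then both sets in (1) contain $x_t$. The projection and the maximum therefore exist, and $x_{t+1}\in\mathcal Y_t^p\subseteq\mathcal Y$. Since $x_1\in\mathcal Y$, the algorithm is well defined and every played action is feasible.

## IV. Regret analysis

The second half of the following statement is Theorem 1 of [2]. The first half is the slightly stronger form that the proof produces.

***Theorem 1:*** Under Assumptions 3 and 4, ROGD satisfies, for every $\eta>0$ and $v\in\mathcal Y$,

$$\sum_{t=1}^T\big(f_t(x_t)-f_t(v)\big)\le\Big(\kappa-\frac12\Big)\eta\sum_{t=1}^T\|h_t\|^2+\frac{\|v\|^2}{2\eta}.\tag{2}$$

If Assumptions 1 and 2 also hold, then

$$R_T^s\le\Big(\kappa-\frac12\Big)G^2\eta T+\frac{D^2}{2\eta},\tag{3}$$

and the right side equals $\kappa DG\sqrt T$ when $\eta=\frac{D}{G\sqrt T}$.

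We prove an inequality for one round and then sum it.

### A. Supporting lemma

The potential measures how far the optimistic action is from two feasible points, the comparator and the played action:

$$\Phi_t(v):=\|\tilde x_t-v\|^2+\frac{\kappa}{\kappa-1}\|\tilde x_t-x_t\|^2 .$$

***Lemma 1:*** Under Assumptions 3 and 4, for every $t\in[T]$ and $v\in\mathcal Y$,

$$2\eta\,h_t^\top(x_t-v)+\Phi_{t+1}(v)-\Phi_t(v)\le(2\kappa-1)\,\eta^2\|h_t\|^2.\tag{4}$$

*Proof:* Since $L/\kappa^2=M/\kappa$, $\tilde x_{t+1}\in\mathcal Y_t^o$ and $g(x_t)\le 0$,

$$q_t^L\Big(x_t+\frac{\tilde x_{t+1}-x_t}{\kappa}\Big)=\frac1\kappa\,q_t^M(\tilde x_{t+1})+\frac{\kappa-1}{\kappa}\,g(x_t)\le0 .\tag{5}$$

As $\mathcal X$ is convex, this means that $\gamma_t\ge1/\kappa$, so $\|\tilde x_{t+1}-x_{t+1}\|\le\frac{\kappa-1}{\kappa}\|\tilde x_{t+1}-x_t\|$. Also, $\tilde x_{t+1}$ is the projection of $y_t$ onto a set containing $v$ and $x_t$. Hence

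$$\Phi_{t+1}(v)\le\|y_t-v\|^2+\frac{\kappa-1}{\kappa}\|y_t-x_t\|^2.\tag{6}$$

Because $\eta h_t=\tilde x_t-y_t$, expanding the squares gives the identity

$$2\eta\,h_t^\top(x_t-v)=\|\tilde x_t-v\|^2-\|y_t-v\|^2+\|y_t-x_t\|^2-\|\tilde x_t-x_t\|^2.\tag{7}$$

Add (6) and (7) and subtract $\Phi_t(v)$. The distances to $v$ cancel, so the left side of (4) is at most $2\kappa-1$ times

$$\frac{\|y_t-x_t\|^2}{\kappa}-\frac{\|\tilde x_t-x_t\|^2}{\kappa-1}
=\eta^2\|h_t\|^2-\frac{\|\tilde x_t-x_t+(\kappa-1)\eta h_t\|^2}{\kappa(\kappa-1)}\le\eta^2\|h_t\|^2,$$

where the equality comes from expanding $y_t-x_t=(\tilde x_t-x_t)-\eta h_t$. ∎

### B. Proof of Theorem 1

*Proof:* Convexity gives $f_t(x_t)-f_t(v)\le h_t^\top(x_t-v)$. Sum (4) over $t$, use $\Phi_1(v)=\|v\|^2$ and $\Phi_{T+1}(v)\ge0$, and divide by $2\eta$ to get (2). For (3), take $v=x_*$ and substitute $\|h_t\|\le G$ and $\|x_*\|=\|x_*-\mathbf 0\|\le D$. ∎

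*Remark 1:* The weight in $\Phi_t$ need not be guessed. Let $\rho=1-1/\kappa$. The same argument works with any weight $w>0$ on $\|\tilde x_t-x_t\|^2$, and gives (4) with the factor $\frac{(1+w)(1+w\rho^2)}{w(1-\rho^2)}$ in place of $2\kappa-1$. This factor is smallest at $w=1/\rho$, which is our choice.

## V. Extension to time-varying constraints

The second setting of [2] has constraint functions $g_1,\dots,g_T$, each satisfying Assumptions 3 and 4 with the same $L$ and $M$. The feasible sets $\mathcal Y_t=\{x\in\mathcal X:g_t(x)\le0\}$ are nested, $\mathcal Y_1\subseteq\dots\subseteq\mathcal Y_T$. In round $t$, the player must choose $x_t\in\mathcal Y_t$ and is shown $g_{t+1}(x_t)$ and $\nabla g_{t+1}(x_t)$. We set $g_{T+1}=g_T$, which affects no played action.

### A. Algorithm

The only change is that the models $q_t^K$ are built from $g_{t+1}$. If $x_t\in\mathcal Y_t$, then $x_t\in\mathcal Y_{t+1}$, so round $t$ is an ordinary round of Algorithm 1 for the constraint $g_{t+1}$, started at a feasible action. In particular $x_{t+1}\in\mathcal Y_{t+1}$, and so every played action is feasible.

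### B. Regret analysis

Let $x_t^*$ minimize $f_t$ over $\mathcal Y_t$. The *dynamic regret* and the *path length* are

$$R_T^d:=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\qquad P_T:=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|.$$

***Theorem 2:*** In this setting, under Assumptions 1 and 2,

$$R_T^d\le\Big(\kappa-\frac12\Big)G^2\eta T+\frac{D^2}{2\eta}+\frac{DP_T}{\eta}.$$

For $\eta=\sqrt{(P_T+1)/T}$, the right side is $\mathcal O(\sqrt{T(P_T+1)})$.

This is Theorem 2 of [2] with its $D^2/\eta$ term halved. Appendix A derives it from Lemma 1 by the path-length argument of [1].

## VI. A worst-case example

The following example is not needed for the proofs above. It shows that, for any $\kappa>1$ and $\eta>0$, the coefficient $\kappa-\frac12$ in (3) cannot be lowered for ROGD.

Fix a unit vector $c\in\mathbb R^2$. Let $g(x)=\frac12(\|x-c\|^2-1)$, let $\mathcal X$ be the disk of radius $2\kappa-1$ about $c$, and run ROGD with the valid constants $L=1$ and $M=1/\kappa$. For $\delta\in(0,1)$, place points $p_1=\mathbf 0,p_2,\dots$ counterclockwise on the circle $g=0$, so that the chord $s_t=p_{t+1}-p_t$ has length $\ell_t=\delta(1-(1-1/\kappa)^t)$. Put $s_0=\mathbf 0$ and $\ell_0=0$, and take linear costs with

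$$\eta h_t=(\kappa-1)s_{t-1}-\kappa s_t .$$

We claim that $x_t=p_t$ and $\tilde x_t=p_t+(\kappa-1)s_{t-1}$. This holds for $t=1$. If it holds for $t$, then $y_t=p_t+\kappa s_t=\kappa p_{t+1}-(\kappa-1)p_t$ lies in $\mathcal X$. Moreover, $q_t^M(y_t)=0$ because $(p_t-c)^\top s_t=-\ell_t^2/2$, so $\tilde x_{t+1}=y_t$. The pessimistic set is the unit disk about $c$, which the segment from $p_t$ to $y_t$ leaves at $p_{t+1}$. This proves the claim.

The regret against the feasible point $c$ in round $t$ is therefore

$$h_t^\top(p_t-c)=\frac{(\kappa-1)\ell_{t-1}^2+\kappa\ell_t^2}{2\eta}\;\longrightarrow\;\Big(\kappa-\frac12\Big)\frac{\delta^2}{\eta}\qquad(t\to\infty).$$

For $t\ge2$, the angle $\phi_t$ between $s_{t-1}$ and $s_t$ is the mean of the central angles of these chords, so $2(1-\cos\phi_t)\le\delta^2$. Set $\phi_1=0$. Since $\kappa\ell_t-(\kappa-1)\ell_{t-1}=\delta$,

$$\eta^2\|h_t\|^2=\delta^2+2\kappa(\kappa-1)\ell_{t-1}\ell_t(1-\cos\phi_t)\le\delta^2(1+\kappa^2\delta^2).$$

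Thus Assumption 1 holds with $G^2=\delta^2(1+\kappa^2\delta^2)/\eta^2$, and

$$\liminf_{T\to\infty}\frac{R_T^s}{G^2\eta T}\ge\frac{\kappa-\frac12}{1+\kappa^2\delta^2}.$$

The right side tends to $\kappa-\frac12$ as $\delta\to0$.

## VII. Conclusion

The static and dynamic regret bounds for ROGD both follow from one inequality for a single round. Its proof needs neither a uniform bound on the distance between the two sequences nor a regret bound for the optimistic one. A natural next question is whether the same potential can absorb gradient estimation errors and so shorten the zero-order analysis of [3].

## References

[1] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *International Conference on Machine Learning*, 2003, pp. 928–936.

[2] S. Hutchinson and M. Alizadeh, "Safe online convex optimization with first-order feedback," in *American Control Conference*, 2024.

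[3] S. Hutchinson and M. Alizadeh, "Safe online convex optimization with multi-point feedback," in *Learning for Dynamics and Control*, PMLR vol. 242, 2024, pp. 168–180.

[4] S. Hutchinson and M. Alizadeh, "Constrained online convex optimization with Polyak feasibility steps," in *International Conference on Machine Learning*, 2025. arXiv:2502.13112.

[5] W. Zhang, "Data-dependent regret and Polyak corrections for constrained online convex optimization," arXiv:2607.25480, 2026.

[6] A. Auslender, R. Shefi, and M. Teboulle, "A moving balls approximation method for a class of smooth constrained minimization problems," *SIAM Journal on Optimization*, vol. 20, no. 6, pp. 3232–3259, 2010.

[7] N. Bansal and A. Gupta, "Potential-function proofs for first-order methods," arXiv:1712.04581, 2017.

[8] J. Weibel, P. Gaillard, W. M. Koolen, and A. Taylor, "Optimized projection-free algorithms for online learning: Construction and worst-case analysis," in *International Conference on Artificial Intelligence and Statistics*, 2026. arXiv:2506.05855.

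## Appendix

### A. Proof of Theorem 2

*Proof:* The proof of Lemma 1 concerns a single round started at a feasible action. By Section V-A, (4) therefore holds in round $t$ for every $v\in\mathcal Y_{t+1}$, and in particular for $v=x_t^*$. For $u,v\in\mathcal X$,

$$\Phi_t(u)-\Phi_t(v)=(v-u)^\top\big((\tilde x_t-u)+(\tilde x_t-v)\big)\le2D\|u-v\|.$$

Summing (4), and using convexity of the costs and $\Phi_{T+1}\ge0$, we obtain

$$\begin{aligned}
2\eta R_T^d&\le\Phi_1(x_1^*)+\sum_{t=2}^T\big(\Phi_t(x_t^*)-\Phi_t(x_{t-1}^*)\big)+(2\kappa-1)\eta^2G^2T\\
&\le D^2+2DP_T+(2\kappa-1)\eta^2G^2T .
\end{aligned}$$

Dividing by $2\eta$ gives the bound. ∎
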